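\documentclass[10pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[parfill]{parskip}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\Lg}{\mathcal{L}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Accelerated Rates for Synchronous and Asynchronous\\ Distributed SGD with Variance Reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the CentralVR method of De and Goldstein, each worker makes a shuffled, variance-reduced pass over its data and then communicates once. Its convergence theorem has two limitations: (i) it covers only one worker that samples with replacement, and (ii) it needs order $\kappa^2\log(1/\epsilon)$ epochs, where $\kappa$ is the condition number. We analyze the method with random reshuffling, any number of workers, and arbitrarily different local datasets of size $N$. The synchronous algorithm, unchanged, converges in $O((\sqrt{\kappa}+\kappa\log(2N)/N)\log(1/\epsilon))$ rounds. This is the optimal communication complexity once $N$ is of order $\sqrt\kappa\log\kappa$, and our rate is tight at every admissible step size. We then show that an under-relaxed form of the asynchronous algorithm keeps the accelerated rate when epoch durations are exponential, for arbitrary worker speeds and with unbounded delays.
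\end{abstract}

\section{Introduction}

Suppose that $n=pN$ data points are divided evenly among $p$ workers connected to a server. Fitting a model to these data means solving
\begin{equation}\label{eq:problem}
\min_{x\in\mathbb R^d} f(x),\qquad f=\frac1p\sum_{s=1}^pF_s,\qquad F_s=\frac1N\sum_{i=1}^Nf_i^s ,
\end{equation}
where only worker $s$ can access $f_i^s$. Let $L$ and $\bar L\le L$ be the smoothness constants of the terms $f_i^s$ and of the averages $F_s$, and let each $F_s$ be $\mu$-strongly convex. Throughout we write
\[
\kappa=L/\mu,\qquad \bar\kappa=\bar L/\mu,\qquad \ell=3+\ln N .
\]

De and Goldstein \cite{dg} designed CentralVR for the case in which communication is expensive. It uses one gradient per step, never stops to compute a full gradient, and contacts the server once per local epoch. Their theorem gives a contraction factor no smaller than $1-\eta\mu$ per epoch, for step sizes $\eta<\mu/(2L(L+\mu))$. It assumes a single worker, sampling with replacement, and strong convexity of every term. The distributed algorithms, which sample by permutation, are supported in \cite{dg} by experiments. Here we prove accelerated rates in the distributed setting.

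\subsection{Background}

Variance reduction (VR) methods such as SVRG \cite{svrg} and SAGA \cite{saga} need $O((n+\kappa)\log(1/\epsilon))$ gradients on one machine when indices are sampled independently. The published guarantees for shuffled VR are weaker. They call for order $\kappa\log(1/\epsilon)$ epochs or more \cite{huang,msr,medyakov}, apart from a bound of order $\kappa\sqrt{\kappa/n}\log(1/\epsilon)$ for strongly convex terms and large $n$ \cite{msr}.

With several workers and unrelated local data, methods that obey the usual span restriction need $\Omega(\sqrt{\bar\kappa}\log(1/\epsilon))$ rounds, however much they compute locally \cite{as}. Nesterov's method with exact gradients attains this bound. The closest relative of CentralVR is SCAFFOLD \cite{scaffold}, which also corrects local steps by the mean gradients of the previous round. Its analyses for general strongly convex problems \cite{scaffold,mangold} keep the sum of the step sizes in a round below $O(1/L)$, and so give no acceleration. Faster rates for distributed SVRG rely on similarity between workers \cite{cen}.

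ProxSkip \cite{proxskip} showed that local steps can accelerate communication when rounds have geometrically distributed lengths. Its VR extension \cite{proxskipvr} is the strongest comparable result we know. It requires unbiased gradient estimates, which excludes reshuffling, and with one sample per step it uses $O(\sqrt\kappa\log(1/\epsilon))$ rounds. Acceleration can also be obtained by having workers solve regularized subproblems \cite{5gcs,sadiev}. All of these methods synchronize the participating workers.

Among asynchronous methods, DAve-RPG \cite{dave} tolerates arbitrary delays, but its bound requires order $\bar\kappa\log(1/\epsilon)$ messages from each worker. The coordinate methods ARock \cite{arock} and A2BCD \cite{a2bcd}, the second of which is accelerated, are analyzed with a delay that is independent of the block being updated. That assumption fails when each worker owns its data, since the delay is then the time since that same worker last reported.

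\subsection{Contributions}

We prove three results. Table~\ref{tab:rates} compares them with earlier bounds.

\begin{itemize}
\item First, CentralVR-Sync converges in $O((\sqrt{\bar\kappa}+\kappa\ell/N)\log(1/\epsilon))$ rounds (Theorem~\ref{thm:sync}). The terms $f_i^s$ need only be convex, and the step size may be of order $1/(L\ell)$. The leading term involves the smoothness of the local averages, although each step uses a single sample.

\item Second, the contraction rate in Theorem~\ref{thm:sync} is tight up to a constant at every admissible step size. When $L=\bar L$, no other step size improves the round bound by more than a factor $O(\ell)$ in its second term (Theorem~\ref{thm:lower}).

\item Third, CentralVR-Async with under-relaxed reports has the same rate, measured in mean epoch times of the slowest worker, when epoch durations are exponential (Theorem~\ref{thm:async}). No worker waits, and the constants do not depend on $p$. We know of no earlier accelerated linear rate for \eqref{eq:problem} under such worker-dependent delays.
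\end{itemize}

\begin{table}[h]
\centering
\caption{Rounds needed, without constants and the factor $\log(1/\epsilon)$. For asynchronous methods we count reports of the slowest worker.}
\label{tab:rates}
\begin{tabular}{|l|l|c|c|}
\hline
Method & Local gradients & Asynchronous? & Rounds\\ \hline
CentralVR, one worker \cite{dg} & independent samples & No & $\kappa^2$\\
SCAFFOLD \cite{scaffold} & exact & No & $\bar\kappa$\\
ProxSkip-VR, batch size one \cite{proxskipvr} & independent samples & No & $\sqrt\kappa$\\
DAve-RPG \cite{dave} & exact & Yes & $\bar\kappa$\\ \hline
CentralVR-Sync (Theorem~\ref{thm:sync}) & reshuffled samples & No & $\sqrt{\bar\kappa}+\kappa\ell/N$\\
Relaxed CentralVR-Async (Theorem~\ref{thm:async}) & reshuffled samples & Yes & $\sqrt{\bar\kappa}+\kappa\ell/N$\\ \hline
\end{tabular}
\end{table}

Several of our tools come from earlier work. We control the bias of reshuffling through the stability of gradient steps \cite{hrs} and a swap coupling, as in \cite{liu,njn,skm}. We pass to the last iterate of an epoch by the suffix averaging argument of \cite{sz}. Last-iterate bounds for reshuffled SGD with large steps were recently proved in \cite{cz,lgh}. We need a different form of such a bound, in which the initial and final squared distances have exactly the same coefficient (Lemma~\ref{lem:prox}). Our synchronous Lyapunov function has the shape used in \cite{proxskipvr,mangold}. Under-relaxation is the standard remedy for delays \cite{arock}, and potentials built from Moreau envelopes appear in \cite{psb}.

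\section{CentralVR Algorithm}

\subsection{Algorithm Overview}

Worker $s$ keeps a table $\tau^s=(\tau_1^s,\dots,\tau_N^s)$ of old gradients, with mean $\bar\tau^s$. Given a pair $(x,\bar g)$ from the server, it runs a \emph{local epoch}. It draws a fresh uniform permutation $\pi$ of $\{1,\dots,N\}$, sets $y_1=x$, and computes
\begin{equation}\label{eq:epoch}
\tau'_{\pi_k}=\nabla f^s_{\pi_k}(y_k),\qquad
y_{k+1}=y_k-\eta\big(\tau'_{\pi_k}-\tau^s_{\pi_k}+\bar g\big),\qquad k=1,\dots,N .
\end{equation}
The outputs are the point $y=y_{N+1}$ and the new table $\tau'$.

In a round of CentralVR-Sync \cite[Algorithm 2]{dg}, every worker runs a local epoch from the same pair, with $\bar g=\frac1p\sum_s\bar\tau^s$, and replaces its table by the new one. The server then averages the output points to obtain the next $x$, and averages the table means to obtain the next $\bar g$. The case $p=1$ is the sequential method \cite[Algorithm 1]{dg}. We allow any initial tables. With zero tables the first epoch is plain shuffled SGD, which matches the initialization in \cite{dg}.

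\subsection{Permutation Sampling}

Let $T=\eta N$. Each index occurs once in \eqref{eq:epoch}, so summing over $k$ gives
\begin{equation}\label{eq:sum}
y+T\bar\tau'=x+T(\bar\tau^s-\bar g).
\end{equation}
If $\bar\tau'$ were equal to $\nabla F_s(y)$, this would be a proximal step of length $T$. A round would then be a Douglas--Rachford iteration, which has an accelerated rate for $T$ of order $1/\sqrt{\mu\bar L}$ \cite{gb}. At this value of $T$, however, the gradients in the table are taken at widely separated points. The main step of our analysis shows that the inequality satisfied by a proximal step survives in expectation, with an error that variance reduction absorbs.

\section{Convergence Analysis}

We make two assumptions. Each $f_i^s$ is convex with an $L$-Lipschitz gradient. Each $F_s$ is $\mu$-strongly convex with an $\bar L$-Lipschitz gradient. The assumptions of \cite{dg} imply both, with $\bar L=L$. Let $x^\star$ be the minimizer of $f$, and define
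\begin{equation}\label{eq:rho}
\rho=\min\Big\{\mu T,\ \frac1{4\bar LT}\Big\}.
\end{equation}
The product of the two entries is at most $1/4$, so $\rho\le1/2$. Our main result follows. All proofs are in Section~\ref{sec:proofs}.

\begin{theorem}\label{thm:sync}
Run CentralVR-Sync with any $p,N\ge1$ and with $0<\eta\le1/(64L\ell)$. Let $x^m$ be the server's point after $m$ rounds, and let $\Psi_m$ be the value at that time of
\[
\Psi=\|x-x^\star\|^2+\frac{T^2}p\sum_s\big\|\bar\tau^s-\bar g-\nabla F_s(x^\star)\big\|^2
+\frac{14\ell\eta^2}p\sum_{s,i}\big\|\tau_i^s-\nabla f_i^s(x^\star)\big\|^2 .
\]
Then
\[
\E\|x^m-x^\star\|^2\le\E\Psi_m\le(1+\rho)^{-m}\Psi_0 .
\]
For $p=1$ the same bound holds with $\min\{\mu T,1\}$ in place of $\rho$.
\end{theorem}

\subsubsection*{Remark on the Choice of Step Size}

The best admissible choice for \eqref{eq:rho} is
\begin{equation}\label{eq:tuned}
\eta=\min\Big\{\frac1{64L\ell},\ \frac1{2N\sqrt{\mu\bar L}}\Big\},
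\qquad\text{which gives}\qquad
\frac1\rho=\max\Big\{\frac{64\kappa\ell}N,\ 2\sqrt{\bar\kappa}\Big\}.
\end{equation}
We have $\E\Psi_m\le\epsilon\Psi_0$ once $m\ge(1+1/\rho)\ln(1/\epsilon)$. If $N\ge32\kappa\ell/\sqrt{\bar\kappa}$, this threshold is $(1+2\sqrt{\bar\kappa})\ln(1/\epsilon)$, which has the order of the lower bound in \cite{as}.

Each worker computes $O((\frac np\sqrt{\bar\kappa}+\kappa\ell)\log(1/\epsilon))$ gradients. This bound falls in proportion to $1/p$ until the local datasets become small. For a single worker, the choice $\eta=1/(64L\ell)$ gives $O((n+\kappa\ell)\log(1/\epsilon))$ gradients, compared with $O(n\kappa^2\log(1/\epsilon))$ in \cite{dg}.

Both entries of \eqref{eq:rho} reflect the true behavior of the algorithm.

\begin{theorem}\label{thm:lower}
Let $p$ be even, $N\ge1$ and $\bar L\ge4\mu$. There is a quadratic problem in $\mathbb R^3$, satisfying our assumptions for every $L\ge\bar L$, and a starting point with the following property. For every $\eta>0$, CentralVR-Sync with zero initial tables satisfies
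\[
\limsup_{m\to\infty}\big(\E\|x^m-x^\star\|^2\big)^{1/m}\ge1-96\rho .
\]
If $\eta\ge2/\bar L$, the left side is at least $1$.
\end{theorem}

For $\eta<2/\bar L$ we have $\rho\le\min\{2N/\bar\kappa,\,1/(2\sqrt{\bar\kappa})\}$. Thus, when $L=\bar L$, no constant step size gives an asymptotic contraction factor better than $1-O(1/(\sqrt\kappa+\kappa/N))$.

\section{Asynchronous Version}

In the asynchronous method, worker $s$ also keeps a point $x_s$, initially equal to $x^0$. The server holds $x=\frac1p\sum_sx_s$ and $\bar g=\frac1p\sum_s\bar\tau^s$, and sends this pair to everyone at time zero. Given a relaxation parameter $\theta_s\in(0,1]$, worker $s$ repeats the following steps.
\begin{enumerate}
\item Run a local epoch from the last pair received, obtaining $y$ and $\tau'$.
\item Set $x_s\leftarrow x_s+\theta_s(y-x_s)$ and $\tau^s\leftarrow\tau^s+\theta_s(\tau'-\tau^s)$.
\item Report the changes in $x_s$ and $\bar\tau^s$. The server adds $1/p$ times these changes to $x$ and $\bar g$, and returns the new pair to this worker only.
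\end{enumerate}
With $\theta_s=1$ this is the iteration of CentralVR-Async \cite[Algorithm 3]{dg}. Relaxation adds no gradients or messages.

We assume that the epochs of worker $s$ have exponential durations with rate $\nu_s$. All durations are independent of each other and of the permutations, and steps 2 and 3 are instantaneous. Delays are therefore unbounded. Even at equal speeds, the server is updated $p-1$ times on average while a worker runs one epoch.

\begin{theorem}\label{thm:async}
Let $0<\eta\le1/(64L\ell)$, and suppose that $\omega_s:=\theta_s\nu_s\le\nu_{\min}/256$ for every $s$. Then the server's point at time $t$ satisfies
\[
\E\|x(t)-x^\star\|^2\le2\,\frac{\omega_{\max}}{\omega_{\min}}\,
\exp\Big(-\frac{\rho\,\omega_{\min}\,t}{18}\Big)\,\mathcal E_0 ,
\]
where $\rho$ is given by \eqref{eq:rho} and, in terms of the initial tables,
\[
\mathcal E_0=\|x^0-x^\star\|^2+\frac{T^2}p\sum_s\|\bar\tau^s-\nabla F_s(x^\star)\|^2
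+\frac\eta{Lp}\sum_{s,i}\|\tau_i^s-\nabla f_i^s(x^\star)\|^2 .
\]
\end{theorem}

\subsubsection*{Remark on Running Time}

Take $\theta_s=\nu_{\min}/(256\nu_s)$ and the step size \eqref{eq:tuned}. The error is then at most $\epsilon\mathcal E_0$ after time
\[
O\Big(\frac1{\nu_{\min}}\Big(\sqrt{\bar\kappa}+\frac{\kappa\ell}N\Big)\log\frac2\epsilon\Big).
\]
It is enough to know the speeds up to a constant factor. At a common speed $\nu$, a synchronous round lasts $(1+\frac12+\dots+\frac1p)/\nu$ on average. The asynchronous bound removes this factor of order $\log p$ and keeps the square root of the condition number. We have not optimized the numerical constants.

\section{Conclusion}

One shuffled VR epoch per message is enough for an accelerated communication rate. For CentralVR-Sync this requires only a suitable step size, and the rate we prove is tight. With under-relaxation the same rate holds without synchronization. We do not know whether the factor $\ell$ in the step size restriction is needed. Theorem~\ref{thm:async} also leaves open the unrelaxed case $\theta_s=1$ and epoch durations that are not exponential.

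\section{Proofs of Technical Results}\label{sec:proofs}

\subsection{Lemmas}

We use two standard facts about a convex function $g$ with an $L$-Lipschitz gradient. First,
\begin{equation}\label{eq:coco}
\frac1{2L}\|\nabla g(u)-\nabla g(v)\|^2\le g(u)-g(v)-\ip{\nabla g(v)}{u-v}\le\frac L2\|u-v\|^2
\end{equation}
for all $u,v$ \cite[Theorem 2.1.5]{nesterov}. Second, and as a consequence, the map $u\mapsto u-\eta\nabla g(u)$ is nonexpansive for $0<\eta\le2/L$.

The first two lemmas concern one shuffled pass over arbitrary convex functions $\phi_1,\dots,\phi_N$ with $L$-Lipschitz gradients and mean $\phi$. Fix $y_1$, let $\pi$ be a uniform permutation, and put
\[
v_k=\nabla\phi_{\pi_k}(y_k),\quad y_{k+1}=y_k-\eta v_k,\quad
\Phi_k=\E\phi_{\pi_k}(y_k),\quad \sigma_k=(\E\|v_k\|^2)^{1/2},\quad \Sigma=\sum_{k=1}^N\sigma_k^2 .
\]

\begin{lemma}\label{lem:swap}
Let $\eta\le1/L$. For $1\le i\le k\le N$,
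\begin{equation}\label{eq:a}
\E\|y_{k+1}-y_i\|^2\le\sum_{j=i}^k\big(2\eta(\Phi_i-\Phi_j)+\eta^2\sigma_j^2\big).
\end{equation}
For $1\le j<k\le N$,
\begin{equation}\label{eq:b}
\frac{(\sigma_k-\sigma_j)^2}{2L}\le\Phi_k-\Phi_j+\E\ip{v_j}{y_j-y_k}+2\eta\sigma_j^2 .
\end{equation}
Finally,
\begin{equation}\label{eq:c}
N\,\E\phi(y_{N+1})\le N\Phi_N+\frac\eta2N\sigma_N^2+\eta\Sigma .
\end{equation}
\end{lemma}

\begin{proof}
For $j\ge i$, convexity gives
\[
\|y_{j+1}-y_i\|^2\le\|y_j-y_i\|^2+2\eta\big(\phi_{\pi_j}(y_i)-\phi_{\pi_j}(y_j)\big)+\eta^2\|v_j\|^2 .
\]
The point $y_i$ depends only on $\pi_1,\dots,\pi_{i-1}$. Hence $(y_i,\pi_j)$ has the law of $(y_i,\pi_i)$, and $\E\phi_{\pi_j}(y_i)=\Phi_i$. Summing over $j$ proves \eqref{eq:a}.

For \eqref{eq:b}, let primes denote the pass in which $\pi_j$ and $\pi_k$ are exchanged. It has the same law as the original pass, and it satisfies $y_j'=y_j$ and $v_j'=\nabla\phi_{\pi_k}(y_j)$. By \eqref{eq:coco},
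\[
\frac{\|v_k-v_j'\|^2}{2L}\le\phi_{\pi_k}(y_k)-\phi_{\pi_k}(y_j)+\ip{v_j'}{y_j'-y_k'}+\ip{v_j'}{y_k'-y_k}.
\]
The left side has expectation at least $(\sigma_k-\sigma_j)^2/(2L)$, by the triangle inequality in $L^2$. The first three terms on the right have expectation $\Phi_k-\Phi_j+\E\ip{v_j}{y_j-y_k}$. Steps $j+1,\dots,k-1$ apply the same nonexpansive maps in both passes, so $\|y_k'-y_k\|\le\eta\|v_j-v_j'\|$. The last term therefore has expectation at most $2\eta\sigma_j^2$.

For \eqref{eq:c}, let $y^{(j)}$ be the endpoint of the pass with step $j$ omitted. Nonexpansiveness gives $\|y_{N+1}-y^{(j)}\|\le\eta\|v_j\|$. Using \eqref{eq:coco}, Young's inequality and $\eta L\le1$, we get
\[
\phi_{\pi_j}(y_{N+1})\le\phi_{\pi_j}(y^{(j)})+\frac\eta2\|\nabla\phi_{\pi_j}(y^{(j)})\|^2+\eta\|v_j\|^2 .
\]
Moving the $j$-th entry to the end is a bijection on permutations, so $(y^{(j)},\pi_j)$ has the law of $(y_N,\pi_N)$. Now sum over $j$ and take expectations.
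\end{proof}

The next lemma compares a whole pass with a proximal step of length $T$.

\begin{lemma}\label{lem:prox}
Let $\eta\le1/(64L\ell)$. For a fixed $u$, define $D_k(u)=\phi_{\pi_k}(u)-\phi_{\pi_k}(y_k)-\ip{v_k}{u-y_k}\ge0$. Then
\[
\E\Big[\|y_{N+1}-u\|^2+2T\big(\phi(y_{N+1})-\phi(u)\big)+2\eta\sum_{k=1}^ND_k(u)\Big]
\le\|y_1-u\|^2+7\ell\eta^2\Sigma .
\]
\end{lemma}

\begin{proof}
Let $W=\max_kk\sigma_k^2$ and $\beta=\frac\eta2(\ell-1)W$.

We first show that $\Phi_k$ is almost decreasing. Fix $k$, and for $i\le k$ let $M_i$ be the mean of $\Phi_i,\dots,\Phi_k$. Since the left side of \eqref{eq:a} is nonnegative,
\begin{equation}\label{eq:M1}
M_i-\Phi_i\le\frac\eta{2(k-i+1)}\sum_{j=i}^k\sigma_j^2 .
\end{equation}
We have $M_{i+1}-M_i=(M_i-\Phi_i)/(k-i)$ for $i<k$, and $M_k=\Phi_k$. Summing these increments and using \eqref{eq:M1} gives
\begin{equation}\label{eq:M2}
\Phi_k-M_i\le\frac\eta2\sum_{j=i}^k\sigma_j^2\Big(\frac1{\max\{k-j,1\}}-\frac1{k-i+1}\Big).
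\end{equation}
Multiply \eqref{eq:M2} by $k-i+1$. Separately, add \eqref{eq:M1} to \eqref{eq:M2} and multiply by $i$. In both cases the coefficient of $\frac\eta2\sigma_j^2$ is at most $j/\max\{k-j,1\}$. Since $\sum_{j\le k}1/\max\{k-j,1\}\le\ell-1$, we obtain
\begin{equation}\label{eq:mono}
\sum_{j=i}^k(\Phi_k-\Phi_j)\le\beta
\qquad\text{and}\qquad
i(\Phi_k-\Phi_i)\le\beta\qquad(1\le i\le k\le N).
\end{equation}
Define $B_k=\sum_{j\le k}(\Phi_j-\Phi_k)$ and $B=B_N+\beta$. By \eqref{eq:mono}, we have $B\ge0$ and
\begin{equation}\label{eq:Bk}
B_k=B_N+k(\Phi_N-\Phi_k)+\sum_{j>k}(\Phi_N-\Phi_j)\le B+\beta .
\end{equation}

We now bound $W$. For $i<k$, telescoping $\|y_j-y_k\|^2$ gives
\[
\sum_{j=i}^{k-1}\ip{v_j}{y_j-y_k}=\frac1{2\eta}\|y_i-y_k\|^2+\frac\eta2\sum_{j=i}^{k-1}\|v_j\|^2 .
\]
Sum \eqref{eq:b} over $j=i,\dots,k-1$, insert this identity, and bound $\E\|y_k-y_i\|^2$ by \eqref{eq:a}. The result is
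\begin{align*}
\frac1{2L}\sum_{j=i}^{k-1}(\sigma_k-\sigma_j)^2
&\le(k-i)(\Phi_i-\Phi_k)+2\sum_{j=i}^{k}(\Phi_k-\Phi_j)+3\eta\Sigma\\
&\le k(\Phi_i-\Phi_k)+3\beta+3\eta\Sigma ,
\end{align*}
where the second line uses both parts of \eqref{eq:mono}. Summing over $i<k$ and applying \eqref{eq:Bk},
\[
\sum_{j\le k}j(\sigma_k-\sigma_j)^2\le2Lk\,(B+4\beta+3\eta\Sigma).
\]
This also holds for $k=1$. Next multiply $\sigma_k^2\le2\sigma_j^2+2(\sigma_k-\sigma_j)^2$ by $j$, sum over $j\le k$, and divide by $k/2$. Maximizing over $k$ yields
\[
W\le4\Sigma+8L(B+4\beta+3\eta\Sigma).
\]
The step size restriction and $\ell\ge3$ give $32L\beta\le W/4$ and $24\eta L\le1/8$. Hence $W\le\frac{11}2\Sigma+\frac{32}3LB$. Combining this with \eqref{eq:c},
\begin{equation}\label{eq:last}
N\,\E\phi(y_{N+1})-\sum_k\Phi_k\le-B_N+\frac\eta2W+\eta\Sigma
=-B+\frac{\eta\ell}2W+\eta\Sigma\le\Big(\frac{11}4\ell+1\Big)\eta\Sigma .
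\end{equation}
The last step uses $B\ge0$ and $\frac{16}3\eta L\ell\le1$.

Finally, every step satisfies the identity
\[
\|y_{k+1}-u\|^2+2\eta\big(\phi_{\pi_k}(y_k)-\phi_{\pi_k}(u)+D_k(u)\big)=\|y_k-u\|^2+\eta^2\|v_k\|^2 .
\]
Sum over $k$, take expectations, and add $2\eta$ times \eqref{eq:last}. The total error is $(\frac{11}2\ell+3)\eta^2\Sigma\le7\ell\eta^2\Sigma$.
\end{proof}

From here on we center the problem at its solution. Replace $f_i^s(x)$ by
\[
f_i^s(x^\star+x)-f_i^s(x^\star)-\ip{\nabla f_i^s(x^\star)}x ,
\]
subtract $x^\star$ from all points, and subtract $\nabla f_i^s(x^\star)$ from $\tau_i^s$. Since $\nabla f(x^\star)=0$, this leaves $\bar g$ and the form of both algorithms unchanged. We may therefore assume that $x^\star=0$, $f_i^s(0)=0$ and $\nabla f_i^s(0)=0$.

Put $\delta=14\eta L\ell$, and define
\[
P_s(u)=\max_v\Big\{\ip uv-\tfrac12\|v\|^2-TF_s(v)\Big\}.
\]
The maximizer $J_s(u)$ is the proximal point of $TF_s$ at $u$. Because $P_s$ is the conjugate of a $1$-strongly convex function, $\nabla P_s=J_s$ and $J_s$ is nonexpansive. Also $P_s(0)=0$ and $J_s(0)=0$.

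\begin{lemma}\label{lem:worker}
Let $\eta\le1/(64L\ell)$, so that $\delta\le7/32$. Suppose that worker $s$ runs a local epoch from an arbitrary pair $(x,\bar g)$ and table $\tau$, with outputs $y$ and $\tau'$. Define
\[
h=T(\bar\tau-\bar g),\qquad a'=T\bar\tau',\qquad
q'=\frac\eta L\sum_i\|\tau_i'\|^2,\qquad \tilde q=\frac\eta L\sum_i\|\tau_i-\bar g\|^2 .
\]
Then $y+a'=x+h$, and
\begin{align}
\E\Big[\|y-h\|^2+\mu T\|y\|^2+\frac{\|a'\|^2}{4\bar LT}+\Big(\frac34-\delta\Big)q'\Big]
&\le\|x\|^2+\|h\|^2+\delta\tilde q,\label{eq:w1}\\
2\,\E\|y-J_s(x+h)\|^2&\le\E\|y-x\|^2+\delta(\E q'+\tilde q).\label{eq:w2}
\end{align}
\end{lemma}

\begin{proof}
The identity is \eqref{eq:sum}. The epoch is a shuffled pass over $\phi_i=f_i^s-\ip{\tau_i-\bar g}{\cdot}$, for which $T\phi=TF_s-\ip h\cdot$. Since $v_k=\tau'_{\pi_k}-(\tau_{\pi_k}-\bar g)$, the error term in Lemma~\ref{lem:prox} is at most $\delta(\E q'+\tilde q)$.

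Take $u=0$ in that lemma and write $D=2\eta\sum_kD_k(0)$. Here $D_k(0)=\ip{\tau'_{\pi_k}}{y_k}-f^s_{\pi_k}(y_k)$. We bound $D$ from below in two ways. By \eqref{eq:coco}, $D\ge q'$. By convexity, $f^s_{\pi_k}(v)\ge\ip{\tau'_{\pi_k}}v-D_k(0)$ for every $v$. Each index occurs once, so
\[
\tfrac12\bar LT\|v\|^2\ge TF_s(v)\ge\ip{a'}v-\tfrac12D .
\]
The choice $v=a'/(\bar LT)$ gives $D\ge\|a'\|^2/(\bar LT)$. Thus $D\ge\frac34q'+\|a'\|^2/(4\bar LT)$. We also have $\phi(0)=0$ and $2T\phi(y)\ge\mu T\|y\|^2-2\ip hy$. Substituting these bounds and adding $\|h\|^2$ to both sides proves \eqref{eq:w1}.

The function $G(v)=2T\phi(v)+\|v-x\|^2$ is $2$-strongly convex and is minimized at $u=J_s(x+h)$. With this $u$, Lemma~\ref{lem:prox} gives
\[
\E\big[\|y-u\|^2+G(y)-G(u)\big]\le\E\|y-x\|^2+\delta(\E q'+\tilde q).
\]
Since $G(y)-G(u)\ge\|y-u\|^2$, this proves \eqref{eq:w2}.
\end{proof}

In the remaining proofs, a subscript $s$ on $y,h,a',q',\tilde q$ refers to the current epoch of worker $s$. We also write $a_s=T\bar\tau^s$ and $q_s=\frac\eta L\sum_i\|\tau_i^s\|^2$. The symbol $\A$ denotes the average over $s$, combined with the expectation over the permutations of the current epochs, given the present state.

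\subsection{Proof of Theorem \ref{thm:sync}}

\begin{proof}
Condition on the state at the start of a round, and mark values after the round by $+$. In centered coordinates, $\Psi=\|x\|^2+\A\|h_s\|^2+\delta\A q_s$.

The vectors $h_s$ sum to zero. Writing $\bar a'=\frac1p\sum_sa_s'$, we therefore have $x^+=x-\bar a'$ and $h_s^+=a_s'-\bar a'$. It follows that $y_s-h_s=x-a_s'=x^+-h_s^+$, and so
\[
\A\|y_s-h_s\|^2=\E\|x^+\|^2+\A\|h_s^+\|^2 .
\]
A second moment dominates both the squared mean and the variance. Hence
\[
\A\|y_s\|^2\ge\E\|x^+\|^2,\qquad \A\|a_s'\|^2\ge\A\|h_s^+\|^2,\qquad \A\tilde q_s\le\A q_s .
\]
We now average \eqref{eq:w1} over the workers. Using $q_s^+=q_s'$ and $\frac34-\delta\ge2\delta$, we get
\[
(1+\mu T)\,\E\|x^+\|^2+\Big(1+\frac1{4\bar LT}\Big)\A\|h_s^+\|^2+2\delta\,\A q_s^+\le\Psi .
\]
The left side is at least $(1+\rho)\E\Psi^+$. If $p=1$, then $h_1^+=0$, and the left side is at least $(1+\min\{\mu T,1\})\E\Psi^+$. Iterating over rounds completes the proof.
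\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

\begin{proof}
Let every function on worker $s$ be $\frac12x^\top\mathrm{diag}(\mu,\lambda,\bar L)\,x$. Take $\lambda=\lambda_1=\bar L/4$ on half of the workers, and $\lambda=\lambda_2=\bar L/2$ on the others. Start from $x^0=(1,1,1)$. Since $\E\|x^m\|^2\ge\|\E x^m\|^2$, it suffices to follow the means.

Each $\pi_k$ is uniform. In a coordinate with curvature $\lambda$, a local epoch from a given state therefore satisfies
\[
\E y_s=\gamma(\lambda)x+c(\lambda)h_s,\qquad
\gamma(\lambda)=(1-\eta\lambda)^N,\qquad c(\lambda)=\frac1N\sum_{k=0}^{N-1}(1-\eta\lambda)^k .
\]
The $h_s$ sum to zero, so each round multiplies the first and third coordinates of $\E x^m$ by $\gamma(\mu)$ and $\gamma(\bar L)$. The third coordinate settles the case $\eta\ge2/\bar L$. For $\eta<2/\bar L$, the first coordinate shows that the limit superior is at least $(1-\eta\mu)^{2N}\ge1-2\mu T$.

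It remains to prove the bound $1-24/(\bar LT)$ for $\eta<2/\bar L$. We may assume that $\bar LT\ge24$, and hence that $N>12$. Put
\[
\gamma_\pm=\tfrac12\big(\gamma(\lambda_1)\pm\gamma(\lambda_2)\big),\qquad
c_\pm=\tfrac12\big(c(\lambda_1)\pm c(\lambda_2)\big).
\]
Then $0<\gamma_-<\gamma_+\le e^{-6}$ and $0<c_-<c_+\le3/(\bar LT)\le1/8$.

In the second coordinate, let $\xi_m$ be the mean of $x^m$, and let $w_m$ be the mean of $h_s$ on the first half of the workers. On the other half this mean is $-w_m$. Since $h_s^+=h_s+x^+-y_s$,
\[
\xi_{m+1}=\gamma_+\xi_m+c_-w_m,\qquad w_{m+1}=-\gamma_-\xi_m+(1-c_+)w_m .
\]
The characteristic polynomial is $\chi(z)=(z-\gamma_+)(z-1+c_+)+\gamma_-c_-$, and
\[
\chi(1-2c_+)\le-c_+(1-2c_+-2\gamma_+)<0 .
\]
So $\chi$ has real roots $z_1>1-2c_+>z_2$. From $\xi_0=1$ and $w_0=0$ we get
\[
\xi_{m+1}-z_2\xi_m=(\gamma_+-z_2)z_1^m .
\]
The factor $\gamma_+-z_2$ is nonzero because $\chi(\gamma_+)>0$. Hence $\limsup_m|\xi_m|^{2/m}\ge z_1^2\ge1-12/(\bar LT)$, which is enough.
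\end{proof}

\subsection{Proof of Theorem \ref{thm:async}}

\begin{proof}
Rescale time so that $\nu_{\min}=1$, and put $c_0=1/256$. Then $\theta_s\le\omega_s\le c_0$.

Let $z_s=(x_s,a_s)$. The mean of these vectors is $Z=(x,a)$, where $a=T\bar g$. Let $\hat Z_s=(\hat x_s,\hat a_s)$ be the value of $Z$ that worker $s$ last received. Permutations are independent of durations, so we may draw each permutation at the moment its epoch ends. The points $x_s$, the tables and the copies $\hat Z_s$ then form a Markov process. For a function $G$ of this state, define
\[
\Lg G=\sum_s\nu_s\,\E\big[G(\text{state after a report by }s)-G(\text{state})\big].
\]

The current epoch of worker $s$ starts at $\hat x_s$ and has $h_s=a_s-\hat a_s$. Write
\[
z_s'=(y_s,a_s'),\qquad r_s=z_s'-z_s=(r_s^x,r_s^a),\qquad e_s=y_s-\hat x_s ,
\]
\[
u_s=\hat x_s+a_s-\hat a_s,\qquad \tilde u_s=x+a_s-a .
\]
Thus $y_s+a_s'=u_s$, and $\tilde u_s$ is the value that $u_s$ would have without delay. We track the quantities
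\[
R=\A\|r_s\|^2,\quad U=\|a\|^2+\A\|x_s-x\|^2,\quad S=\A\|\hat Z_s-Z\|^2,\quad Q=\A q_s,\quad Q'=\A q_s' .
\]
Splitting into means and deviations gives
\begin{equation}\label{eq:split}
\A\|x_s-x\pm a\|^2=U,\qquad \A\|z_s\|^2=\A\|\tilde u_s\|^2+U .
\end{equation}

\emph{The current epochs.} We have both $e_s=r_s^x+x_s-\hat x_s$ and $e_s=-r_s^a-\hat a_s$. Adding these,
\[
2e_s=(r_s^x-r_s^a)+(x_s-x-a)+(x-\hat x_s+a-\hat a_s).
\]
The triangle and Cauchy--Schwarz inequalities give
\begin{equation}\label{eq:e}
\A\|e_s\|^2\le\tfrac14\big(\sqrt{2R}+\sqrt U+\sqrt{2S}\big)^2\le\tfrac78(R+U)+\tfrac72S .
\end{equation}
Worker $s$ uses $\hat a_s/T$ in place of $\bar g$. Since $2\delta/(LT)=28\ell/N\le84$,
\begin{equation}\label{eq:q}
\delta\,\A\tilde q_s\le2\delta Q+\frac{2\delta}{LT}\A\|\hat a_s-a\|^2\le\tfrac7{16}Q+84S .
\end{equation}
From $a_s'=h_s-e_s$ we obtain $\|z_s'\|^2=\|y_s-h_s\|^2+2\ip{h_s}{\hat x_s}+\|e_s\|^2$. Combining this with \eqref{eq:w1}, \eqref{eq:e} and \eqref{eq:q},
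\begin{equation}\label{eq:zprime}
(1+\rho)\A\|z_s'\|^2\le\A\|u_s\|^2+\tfrac78(R+U)+88S+\tfrac7{16}Q-\tfrac{17}{32}Q' .
\end{equation}

\emph{The main potential.} Let $V_1=\A\big[\omega_s^{-1}(\|z_s\|^2+\frac12q_s)\big]$. A report by worker $s$ changes $\|z_s\|^2$ by
\[
\theta_s\big(\|z_s'\|^2-\|z_s\|^2-(1-\theta_s)\|r_s\|^2\big).
\]
By convexity, it increases $q_s$ by at most $\theta_s(q_s'-q_s)$. With \eqref{eq:split} and \eqref{eq:zprime}, this gives
\begin{equation}\label{eq:V1}
\Lg V_1\le\A\big[\|u_s\|^2-\|\tilde u_s\|^2\big]-\rho\A\|z_s'\|^2
-\tfrac18(R+U)-\tfrac1{16}Q-\tfrac1{32}Q'+c_0R+88S .
\end{equation}
The first term on the right is of first order in $\hat Z_s-Z$. We cancel it with a second potential.

\emph{The delay correction.} Define
\[
K_s(\xi,\alpha)=\frac1p\|\xi+\alpha\|^2+\Big(1-\frac2p\Big)\big(\|\alpha\|^2-\|\xi\|^2+2P_s(\xi+\alpha)\big),
\qquad
V_2=\A\big[\nu_s^{-1}\big(\|u_s\|^2-K_s(z_s)\big)\big].
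\]
The gradient of $K_s$ is $10$-Lipschitz, and both $K_s$ and its gradient vanish at the origin. In particular, $|K_s(z)|\le5\|z\|^2$. Put
\[
d_s=\frac1pr_s^x+\Big(1-\frac1p\Big)r_s^a,\qquad \zeta_s=J_s(x_s+a_s)-x_s .
\]
Then $\|d_s\|\le\|r_s\|$, and $\nabla P_s=J_s$ gives
\[
\ip{\nabla K_s(z_s)}{r_s}=2\ip{x_s+a_s}{d_s}+2\Big(1-\frac2p\Big)\ip{\zeta_s}{r_s^x+r_s^a}.
\]
A report by worker $s$ replaces $u_s$ by $\tilde u_s+\theta_sd_s$, and $z_s$ by $z_s+\theta_sr_s$. It leaves $u_j$ and $z_j$ unchanged for $j\ne s$. Therefore
\begin{align*}
\Lg V_2&\le\A\Big[\|\tilde u_s\|^2-\|u_s\|^2+2\theta_s\ip{x-x_s-a}{d_s}
+2\theta_s\|\zeta_s\|\,\|r_s^x+r_s^a\|+6\theta_s^2\|r_s\|^2\Big]\\
&\le\A\big[\|\tilde u_s\|^2-\|u_s\|^2\big]+c_0\big(U+9R+\A\|\zeta_s\|^2\big).
\end{align*}
Since $u_s-(x_s+a_s)=r_s^x+r_s^a$ and $J_s$ is nonexpansive,
\[
\|\zeta_s\|\le\|r_s^x+r_s^a\|+\|J_s(u_s)-y_s\|+\|r_s^x\|\le\sqrt5\,\|r_s\|+\|J_s(u_s)-y_s\| .
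\]
Using \eqref{eq:w2}, \eqref{eq:e} and \eqref{eq:q}, we find $\A\|\zeta_s\|^2\le11R+U+88S+Q+Q'$. Thus
\begin{equation}\label{eq:V2}
\Lg V_2\le\A\big[\|\tilde u_s\|^2-\|u_s\|^2\big]+c_0(20R+2U+88S+Q+Q').
\end{equation}

\emph{The stale copies.} A report by worker $s$ moves $Z$ by $\theta_sr_s/p$ and resets $\hat Z_s$ to the new $Z$. The change in $S$ is at most
\[
-\frac1p\|\hat Z_s-Z\|^2+\frac{2\theta_s}p\sqrt S\,\|r_s\|+\frac{\theta_s^2}{p^2}\|r_s\|^2 .
\]
Multiplying by $\nu_s\ge1$ and summing over $s$,
\begin{equation}\label{eq:S}
\Lg S\le-S+2c_0\sqrt{SR}+c_0^2R\le-\tfrac12S+3c_0^2R .
\end{equation}

\emph{Combining the bounds.} Let $V=V_1+V_2+180S$ and $\mathcal E=\A\|z_s\|^2+Q+S$. Add \eqref{eq:V1}, \eqref{eq:V2} and $180$ times \eqref{eq:S}. The terms in $u_s$ and $\tilde u_s$ cancel. The coefficient of $R$ is $-\frac18+21c_0+540c_0^2\le-\frac1{32}$, that of $Q$ is $-\frac1{16}+c_0$, and that of $S$ is $-2+88c_0$. The coefficients of $U$ and $Q'$ are negative. Hence
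\[
\Lg V\le-\rho\A\|z_s'\|^2-\tfrac1{32}(R+Q)-S\le-\frac\rho{17}\,\mathcal E ,
\]
where we used $\rho\le1/2$ and $\|z_s\|^2\le17(\|z_s'\|^2+\frac1{16}\|r_s\|^2)$.

We next compare $V$ with $\mathcal E$. We have $\nu_s^{-1}\le c_0/\omega_s$ and $\A\|u_s\|^2\le2\A\|z_s\|^2+4S$. Together with $|K_s(z_s)|\le5\|z_s\|^2$, these give
\begin{equation}\label{eq:equiv}
\frac{1-5c_0}{\omega_{\max}}\|x\|^2\le V
\le\frac{(1+7c_0)\A\|z_s\|^2+\frac12Q+184c_0S}{\omega_{\min}}
\le\frac{1+7c_0}{\omega_{\min}}\,\mathcal E .
\end{equation}
Since $17(1+7c_0)\le18$, we conclude that $\Lg V\le-\gamma V$ with $\gamma=\rho\,\omega_{\min}/18$.

Let $\Lambda=\sum_s\nu_s$. Successive reports come from worker $s$ with probability $\nu_s/\Lambda$, independently. Each report therefore multiplies $\E V$ by at most $1-\gamma/\Lambda$. The number of reports by time $t$ is Poisson with mean $\Lambda t$, and is independent of the sequence of states. It follows that $\E V(t)\le e^{-\gamma t}V(0)$. At time zero, $S=0$ and $\mathcal E=\mathcal E_0$. The theorem now follows from \eqref{eq:equiv} and $(1+7c_0)/(1-5c_0)\le2$.
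\end{proof}

\end{document}
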